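\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{result}{Result}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{\bf The minimax solution for the unrestricted group testing problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In binomial group testing, $N$ units, each defective with probability $p$, must be classified without error using as few pooled tests as possible on average. We study the loss caused by not knowing $p$ when every sequential procedure is allowed. If $p\le U$ and $U$ is below a small absolute constant, we show that the minimax loss for the whole population is $\frac12\log_2(1+NU)+O(1)$ tests. The Bayes loss under the Jeffreys and uniform priors is the same. We also solve the problem with known $p$ to this accuracy: the optimal expected number of tests is the entropy plus $O(1)$, uniformly in $N$ and in small $p$. In contrast, when $U$ exceeds Ungar's cut-off point, the minimax loss is at least of order $\sqrt N$.
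\end{abstract}

\section{Introduction}
The aim of this article is to determine how many tests are lost in group testing because the prevalence is unknown. Pooling was proposed by \citet{D43} for blood screening, and it is now also used in quality control, genetics and communications; see \citet{AJS19}.

In the binomial problem, $N$ units are independently defective with probability $p=1-q$. A test applied to any set of units tells whether the set contains a defective. A procedure chooses its tests one after another, possibly with randomization, and must classify every unit correctly. On average it needs at least $Nh(p)$ tests, where $h(p)=-p\log p-q\log q$ and $\log$ is to base $2$ \citep{SG59}.

Suppose first that $p$ is known. \citet{U60} showed that individual testing is optimal for $p\ge p_*=(3-\sqrt5)/2$. Below this point the optimal procedure is not known \citep{MA19}. The best nested procedure exceeds the entropy by an amount proportional to $N$ \citep[see][]{ZP16}, although it comes within five percent of it \citep{A19}. In the combinatorial model, the algorithms of \citet{H72} and \citet{A13} are within a bounded number of tests \emph{per defective} of the information bound. That bound is attained to first order when the prevalence tends to zero, even in two stages if a small probability of error is accepted \citep{C21}.

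For unknown $p$, \citet{SG66} and \citet{ST90} gave Bayesian procedures of the nested and two-stage types. Competitive algorithms guarantee a constant multiple of the optimum \citep{W23}. \citet{MA15} measured the cost of ignorance by the additive loss of \citet{R52}. Among Dorfman procedures they found the minimax group size to be $8$, with a loss of about $0.14$ tests per unit, and they compared it with the design for the Jeffreys prior. They left open both the treatment of general procedures and the maximization over priors.

Here we answer these two questions, to within a bounded number of tests, when $p$ is bounded by a small constant. The answer agrees with the minimax redundancy of data compression \citep{KT81,CB94}, where arbitrary yes--no questions may be asked. We also show that this agreement fails when $p$ is unbounded. We begin with the loss function.

\section{Loss Function}
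Let $T$ be the number of tests used by a procedure $A$, and let $E(A,p)=E_pT$. Write $E^*(N,p)=\inf_AE(A,p)$. The loss of $A$ is
\begin{equation}
L(A,p)=E(A,p)-E^*(N,p).
\end{equation}
This is the loss of \citet{MA15} with two changes: it refers to the whole population, and neither term is restricted to a class of procedures. To work with it we need the value of $E^*(N,p)$.

\begin{result}\label{r1}
There are absolute constants $U_0>0$ and $C$ such that, for all $N\ge1$ and $0<p\le U_0$,
\[
Nh(p)\le E^*(N,p)\le Nh(p)+C .
\]
\end{result}

The proof is completed in Appendix \ref{aE}. From now on, $c$ and $C$ denote positive absolute constants whose values may change.

\section{Minimax Solution for Bounded $p$}
Given an upper bound $U$ for $p$, the minimax loss is
\begin{equation}
R(N,U)=\inf_A\sup_{0<p\le U}L(A,p).
\end{equation}

\begin{result}\label{r2}
For all $N\ge1$ and $0<U\le U_0$ there is a procedure $A$, depending only on $N$ and $U$, such that
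\begin{equation}\label{eq:up}
E(A,p)\le Nh(p)+\tfrac12\log(1+NU)+C\qquad\text{for all }0<p\le U .
\end{equation}
Moreover,
\[
\left|R(N,U)-\tfrac12\log(1+NU)\right|\le C .
\]
\end{result}

The lower bound for $R(N,U)$ is obtained in Section \ref{sB}. The procedure is built in four steps.

\noindent{\bf Step 1} (Appendix \ref{aA}). Use an estimate of $p$ as a working value. The expected number of tests is the entropy, plus a cost of estimation, plus a cost for each test whose two results are not equally likely under the working value.

\noindent{\bf Step 2} (Appendix \ref{aB}). Show that every test can be made almost exactly balanced, provided that sets with a prescribed probability of containing a defective are available. Untested units alone give only the probabilities $1-q^k$.

\noindent{\bf Step 3} (Appendices \ref{aC} and \ref{aD}). Produce such sets from the population itself. In a chain of overlapping positive pools, the sizes of the pools act as digits of the conditional probability of a unit at the end. A stock of chains balances more tests than are needed to maintain and replace it.

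\noindent{\bf Step 4} (Appendix \ref{aE}). Let the stock grow as testing begins and shrink as the population runs out. The total cost of imbalance is then bounded, and only the cost of estimation remains.

The ideas of seeking balanced tests and of mixing units from positive pools with untested units go back to \citet{SG59} and \citet{S60}. The logarithmic cost of estimation is familiar from predictive coding \citep{R84}.

\section{Bayesian Solution}\label{sB}
For a prior $\pi$ on $(0,U]$, the Bayes loss is $L_\pi(N)=\inf_A\int L(A,p)\,d\pi(p)$. It never exceeds $R(N,U)$.

\begin{result}\label{r3}
Let $U\le U_0$, and let $\pi$ have a density bounded by $(pU)^{-1/2}$ on $(0,U]$. Then
\[
\left|L_\pi(N)-\tfrac12\log(1+NU)\right|\le C .
\]
\end{result}

\begin{proof}
The upper bound follows from \eqref{eq:up}. Let $X=(X_1,\dots,X_N)$ be the indicators of the defectives. Given its randomization, a procedure is a prefix code for $X$. Hence $\int E(A,p)\,d\pi\ge N\int h\,d\pi+I(p;X)$, where $I$ is the mutual information. By Result \ref{r1}, $L_\pi(N)\ge I(p;X)-C$.

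The density of $\sqrt p$ is at most $2/\sqrt U$, so its differential entropy is at least $\frac12\log U-1$. The sample mean $\bar X$ satisfies
\[
E_p\big(\sqrt{\bar X}-\sqrt p\big)^2\le E_p(\bar X-p)^2/p\le 1/N .
\]
The differential entropy of $\sqrt p$ given $X$ is therefore at most $C-\frac12\log N$. Thus $I(p;X)\ge\max\{0,\frac12\log(NU)-C\}$.
\end{proof}

The uniform density $1/U$ and the Jeffreys density $\{2\arcsin(\sqrt U)\sqrt{pq}\}^{-1}$ both satisfy the hypothesis. Each is therefore least favorable among all priors on $(0,U]$ to within a bounded number of tests. The procedure of Result \ref{r2} is Bayes for both to the same accuracy.

\section{Minimax Loss for Unbounded $p$}
Some restriction on $U$ is necessary in Result \ref{r2}.

\begin{result}\label{r4}
If $p_*<U\le1$, then $R(N,U)\ge\sqrt N/600$ for all sufficiently large $N$.
\end{result}

Just below $p_*$, a good procedure must pool a fixed fraction of the units. Just above $p_*$, it must avoid doing so. The data cannot reliably separate these cases within a distance of order $N^{-1/2}$. Appendix \ref{aF} proves this for arbitrary procedures.

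\section{Summary}
At low prevalence, pooled tests are as efficient as arbitrary yes--no questions, apart from a bounded number of tests. This holds whether or not $p$ is known. Ignorance of $p$ costs $\frac12\log(1+NU)+O(1)$ tests, and the minimax and Jeffreys criteria agree to this accuracy. When the range of $p$ extends beyond Ungar's point, the cost is at least of order $\sqrt N$.

These results describe what is possible in principle. The constant $U_0$ given by the proof is extremely small, $C$ is large, and the procedure is not proposed for laboratory use. We have not determined the order of $R(N,U)$ for $U_0<U\le p_*$, or whether $\sqrt N$ is the exact order for $U>p_*$.

\appendix

\section{Labels and Excess}\label{aA}
Our procedures attach to unit $i$ a \emph{label} $p_i\in(0,1)$, which is a working value of $p$. Let $Q$ be the law of independent units with these probabilities, conditioned on the results so far.

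A set is \emph{positive} if it contains a defective, and \emph{negative} otherwise. A \emph{constraint} is a set of unclassified units that is known to be positive; constraints implied by others are ignored. A unit is \emph{free} if it is unclassified and lies in no constraint. A free unit is independent of the past and of the other units, under both $Q$ and the true law.

Only free units may be relabeled. The $Q$-law of a sequence of tests is obtained by drawing each result from the current $Q$, or equivalently by redrawing the status of a unit when it is relabeled. The \emph{excess} of a test is $1+\log Q(\text{observed result})$, with $Q$ taken just before the test. Let $\KL(p,u)$ be the Kullback--Leibler divergence, in bits, between two Bernoulli laws.

\begin{lem}\label{l1}
(a) Suppose that a procedure of bounded length classifies $n$ untested units, with total excess $\Xi$ and final labels $p_i$. Then
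\[
E_pT=nh(p)+E_p\sum_i\KL(p,p_i)+E_p\Xi .
\]
(b) In any state, the first defective in a list, or the absence of one, can be found with total excess at most $2$, and nothing else is learned. Hence a set with $\Delta$ defectives can be classified with excess at most $2(\Delta+1)$. We call this \emph{plain search}.

\noindent(c) If there are $r$ constraints, then under the true law the number of defectives among $n$ unclassified units is stochastically at most $r+\mathrm{Bin}(n,p)$.
\end{lem}

\begin{proof}
(a) Let $Z$ be the probability of the observed results for independent units with the current labels. A test multiplies $Z$ by the $Q$-probability of its result, and relabeling a free unit leaves $Z$ unchanged. At the end, therefore, $T=\Xi+\sum_if(X_i,p_i)$, where $f(x,u)=-\log\{u^x(1-u)^{1-x}\}$. Write $f(X_i,p_i)$ as its initial value plus its increments at the relabelings. At each of these times $X_i$ is Bernoulli$(p)$ given the past. In expectation we may thus replace $f(X_i,u)$ by $h(p)+\KL(p,u)$.

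(b) Every probability vector $(\pi_i)$ has an order-preserving binary prefix code with lengths at most $2-\log\pi_i$ \citep{GM59}. Apply this to the $Q$-law of the position of the first defective, with ``none'' placed last. Each question is a test of an initial segment.

(c) Take the constraints in turn. If one does not yet contain a revealed defective, reveal its units up to the first defective. At most $r$ defectives are revealed, and the other units are then free.
\end{proof}

\section{Balanced Tests}\label{aB}
In Appendices \ref{aB}--\ref{aD} all probabilities refer to $Q$. The \emph{weight} of a unit or set is $-\ln Q(\text{it is negative})$, so weights of independent units add. The weight of a label $u$ is $-\ln(1-u)$. Fix $w\le w_0$ and put $\ell=\log(1/w)$. The small absolute constant $w_0$ is chosen after all other constants in these three appendices.

A list is \emph{regular} if its units are independent with weights in $[w/2,8w]$, its total weight is at most $1$, and every unit but the last is followed by at least three times its own weight. A \emph{positive regular list} is a list whose law is that of a regular list conditioned to be positive. In such a list, a unit other than the last is defective with probability at most $1/4+O(w)\le0.3$, given that its predecessors are good.

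A \emph{supply} of accuracy $\varepsilon\le w$ answers any \emph{request} $x\in[Kw,0.8]$ with a regular list that is independent of all other units in use and has weight within $\varepsilon$ of $x$. The absolute constant $K\ge30$ is fixed in Lemma \ref{l5}, independently of this appendix. We need two \emph{operations}:
\begin{itemize}
\item a \emph{query} decides whether a set $G$ is positive, where $Q(G\text{ is positive})\le0.3$;
\item a \emph{search} finds the first defective in a positive regular list.
\end{itemize}

\begin{lem}\label{l2}
Given a supply, either operation can be performed with tests that are each positive with probability $1/2+O(\varepsilon)$. In the end nothing is learned except the answer and the status of some supplied units. Let $Y$ be the total weight requested plus $\ell^{-1}$ times the number of tests and requests. Then $E(Y^k\mid\text{past})\le C$, where $k=10^4$.
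\end{lem}

\begin{proof}
\emph{Step 1: deciding a set.} Suppose that, for any $\beta\in[1/250,1/2]$, we can obtain a \emph{piece}. This is a set, independent of the other sets in use, that is positive with probability within $\varepsilon$ of $\beta$. The following recursive routine decides a set $G$ of probability $\alpha\le0.3$. Each execution of (a) or (b) is an \emph{attempt}.

(a) If $\alpha\le0.14$, take a piece $F$ with $(1-\alpha)(1-\beta)=1/2$ and test $G\cup F$. A negative result decides $G$. After a positive result, $G$ has probability $2\alpha+O(\varepsilon)\le0.3$, and we call the routine on $G$ again.

(b) If $\alpha>0.14$, write $\alpha/(1-\alpha)=(3/4)^j(1-\gamma)$ with $j\le6$ and $0.05\le\gamma\le0.29$. Put $s_i=(3/4)^i$ for $0\le i\le j$, and $s_{j+1}=\alpha/(1-\alpha)$. Take pieces $F_1,\dots,F_{j+1}$ with
\[
(1-\beta_1)\cdots(1-\beta_i)=(1+s_i)/2,\qquad 1\le i\le j+1 .
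\]
These $\beta_i$ lie in the permitted range. Test $G\cup F_1\cup\dots\cup F_{j+1}$; a negative result decides $G$. Given a positive result, $F_1,\dots,F_i$ are all negative with probability $s_i+O(\varepsilon)$. We now decide $F_1,F_2,\dots$ until one is positive. For $i\le j$, the set $F_i$ has probability $1/4+O(\varepsilon)$ when reached. We test it together with a new piece of probability $1/3$, and then alone if that test is positive. The set $F_{j+1}$ has probability $\gamma+O(\varepsilon)$ when reached, and we call the routine on it. If all the $F_i$ are negative, then $G$ is positive. If one is positive, the first test no longer says anything about $G$, and we make a new attempt.

Every test has probability $1/2+O(\varepsilon)$. By induction, a completed call reveals exactly the status of its set and of some of its pieces.

From one attempt to the next, the depth of recursion grows by at most one. If the first test of an attempt is negative, then both the current call and its parent end, so the depth falls by at least two or the routine stops. The number of attempts therefore has an exponential tail with absolute constants. So do the numbers of tests and pieces.

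\emph{Step 2: reservoirs.} A supplied list that is found positive has to be searched, and this creates further positive lists. To make the process die out, we let one positive list furnish many pieces.

A \emph{reservoir} consists of disjoint regular lists $A_0,B_1,\dots,B_r$, independent before conditioning, and nonempty initial segments $A_0\supset A_1\supset\dots\supset A_r$. The conditioning is that $A_0$ and all the $A_i\cup B_i$ are positive. The \emph{size} of the reservoir is $n=|A_r|$. A positive regular list is a reservoir with $r=0$.

For $u\in A_r$, let $\pi_u$ be the probability that $u$ is the first defective of $A_0$. This event satisfies all the conditions, so the $\pi_u$ are proportional to their unconditioned values. Hence they are at least $w/6$ and within a factor $50$ of one another. Put $\sigma=\max\pi_u\le50/n$ and $\tau=1-\sum\pi_u$. If $r=0$, then $\tau=0$. For $r\ge1$ we maintain
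\begin{equation}\label{eq:inv}
4\max\pi_u\le\tau\le K'\min\pi_u,\qquad K'=50(6K+7).
\end{equation}
In particular $\tau\le K'/n$.

Let $n\ge n_0$, a large constant. To cut a piece of probability $\beta$, take the longest initial segment $A'$ of $A_r$ with $\pi(A')\le\beta-6K\sigma$. Request a list $B'$ of weight $x=\ln\{(1-\pi(A'))/(1-\beta)\}$; then $Kw\le x\le C/n$. The piece is $A'\cup B'$.

If the piece is found positive, put $A_{r+1}=A'$ and $B_{r+1}=B'$. Before normalization the new $\tau$ lies between $(6K-6)\sigma$ and $(6K+7)\sigma$, which gives \eqref{eq:inv}. If it is found negative, delete $A'$ from every $A_i$. This leaves the remaining ratios $\tau/\pi_u$ unchanged at every level. Both $A'$ and $A_r\setminus A'$ have $\pi$-mass at least $1/500$. So in both cases the new size lies between $c_0n$ and $(1-c_0)n$, where $c_0=1/25000$. If the piece remains undecided, the reservoir is unchanged.

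A reservoir of size less than $n_0$ is \emph{closed} by applying Step 1 to the units of $A_r$ one at a time, until a defective is found. Their probabilities are at most $0.3$, by \eqref{eq:inv} or by regularity; when $r=0$ the last unit needs no test. A defective satisfies all the conditions, and the reservoir vanishes. If there is none, the reservoir splits into two: the positive regular list $B_r$, and the reservoir of level $r-1$ with $A_r$ deleted. A reservoir with $r\ge1$ always has size at least $c_0n_0$. We choose $n_0$ so that the probability $\tau$ of a split is at most $1/10$.

\emph{Step 3: termination.} A search starts with one reservoir. A query starts with Step 1, using supplied lists as pieces, and those found positive become reservoirs. We then proceed in generations.

Suppose that there are $z$ reservoirs. Take them in turn. Test pieces of probability $1/2$ cut from the current reservoir until its size is below $n_0$, and then close it. A piece needed for closing is cut from a \emph{new} reservoir of size at least $n_0$ that has not yet been used in the present outermost call of Step 1. If there is no such reservoir, the piece is a supplied list. If that list is found positive, it becomes a new reservoir at the end of the call. The $z'$ reservoirs left after the $z$ closings form the next generation.

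Let $W_i$ be the number of pieces used in the $i$th closing. Given the past, it has an exponential tail. A new reservoir has size at least $c/w$, so it furnishes at least $c\ell$ pieces before its size drops below $n_0$. When the last new reservoir is drawn, each of the others is either that small or already used in the present call. Hence
\[
z'\le\max_iW_i+\frac1{c\ell}\sum_iW_i+2\cdot\#\{\text{splits}\}.
\]
Given the past, the $L^k$ norm of $z'$ is thus at most $Cz^{1/k}+Cz/\ell+z/5+C\sqrt z$. For small $w_0$, this gives $E(z'^k)\le\frac34z^k+C'$.

Also $Q(z'=0)\ge c^z$. Indeed, the first unit examined in a closing is defective with probability at least $c$. If it is, and all pieces drawn are negative, then Step 1 ends after a bounded number of pieces and creates no reservoir.

Choose $z_0$ with $z_0^k\ge8C'$, and put $V(z)=z^k+C'c^{-z_0}1_{\{z>0\}}$. The two bounds give $EV(z')\le V(z)-z^k/8\le\varrho V(z)$ for an absolute $\varrho<1$. So the $L^k$ norms of the generation sizes decrease geometrically.

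Reducing one reservoir below $n_0$ takes at most $C\ell$ tests and requests. Their requested weights, each at most $C/n$, sum to at most $C$. Closing it takes at most $CW_i$ tests, requests and weight. Minkowski's inequality now bounds $Y$. When no reservoir is left, no constraint created on the supplied units remains.
\end{proof}

We record one consequence. Independent units with weights in $[w/2,8w]$ can be classified by repeating the following \emph{pass}. Take some of them of total weight in $[1/5,1/4]$, or all of them if less remains. Append a list requested with $x=Kw$, query the union, and search it if it is positive. A pass is negative with probability at least $0.7$. Hence, for $t\ge1$,
\begin{equation}\label{eq:pass}
\text{total weight $x$ needs at most $C(x+t)$ passes, except with probability $e^{-t}$.}
\end{equation}

\section{Construction of a Supply}\label{aC}
A \emph{chain} is a sequence of constraints, called \emph{links}, such that consecutive links share exactly one unit, other pairs are disjoint, and no other constraint meets them. The shared units of a link are its \emph{anchors}, and the rest are \emph{private}. A \emph{head} is a private unit of an end link. In all our chains, the labels have weights within one percent of $w$. The private labels of each link have total weight in $[0.155,0.255]$.

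If the constraint of one link is omitted, its units become independent: the private units are free, and each anchor is a head of a shorter chain. So a link is a list of independent units, of some total weight $\theta$, conditioned to be positive. A private unit whose label has weight $w$ then has weight
\begin{equation}\label{eq:y}
y(\theta)=-\ln\left(1-\frac{1-e^{-w}}{1-e^{-\theta}}\right).
\end{equation}
On $[0.15,0.26]$, the function $y/w$ and its first two derivatives converge uniformly to those of $(1-e^{-\theta})^{-1}$ as $w\to0$. By induction on the length of the chain, $\theta\in[0.15,0.26]$ and every head has weight in $[4w,8w]$.

It follows that every link of a chain with at least two links is a positive regular list. We put one anchor last, and the other, if there is one, first. Searching a link removes it, and also removes one neighbor if an anchor is found defective. What remains is one or two chains.

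Put $r_-=\lceil0.16/w\rceil$ and $r_+=\lfloor0.25/w\rfloor$. An \emph{extension} by $r\in[r_-,r_+]$ is a query of a head together with $r$ free units. A positive answer adds a link. Its probability lies in $[1/7,0.3]$, and it is at least $0.2$ if $r=r_+$. A negative answer classifies the head as good.

\begin{lem}\label{l3}
There is an absolute constant $C_1$ with the following property. For every $D\ge1$ there are random integers $R_1,\dots,R_D\in[r_-,r_+]$ and a variable $V$, uniform on $I=[5w,6w)$, such that:

\noindent(i) $\Pr(R_i=r\mid R_1,\dots,R_{i-1})\le C_1w$ for all $i$ and $r$;

\noindent(ii) if $v_0\in[4w,8w]$ and $v_i=y(R_iw+v_{i-1})$, then $|v_D-V|\le3w(C_1w)^D$.
\end{lem}

\begin{proof}
Choose $C_1$ with $3|y'|\le C_1w$. Put $V_D=V$, and define $R_i$ and $V_{i-1}\in I$ by $y^{-1}(V_i)=R_iw+V_{i-1}$. Since $y^{-1}(I)\subset[0.18,0.23]$, the $R_i$ lie in the stated range. Part (ii) follows by contraction.

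For (i) we use the variation argument of \citet{LY73}. Let $g_i/w$ be the density of $V_i$. The density of $y^{-1}(V_i)$ is $G=(g_i\circ y)|y'|/w$ on $y^{-1}(I)$ and zero elsewhere. Its total variation on the line is at most $C(1+\mathrm{var}\,g_i)$. Since $g_{i-1}(v)=w\sum_rG(v+rw)$, we get $\mathrm{var}\,g_{i-1}\le Cw(1+\mathrm{var}\,g_i)$. By induction $\mathrm{var}\,g_i\le1/2$, and so $1/2\le g_i\le3/2$. Therefore
\[
\Pr(R_i=r\mid V_{i-1}=v)=\frac{wG(v+rw)}{g_{i-1}(v)}\le3\sup|y'| .
\]
Finally, $R_1,\dots,R_{i-1}$ are functions of $V_{i-1}$.
\end{proof}

Let $S$ be a large integer and $P$ a prime in $[S^{10},2S^{10}]$. Put $\kappa=1/(10C_1w)$, and let $D$ be the least positive integer with $\kappa^D\ge P$. For small $w_0$ we have $7^D\le CS^{0.01}$. For $x=(r_1,\dots,r_i)$, write $\lambda(x)=\Pr(R_1=r_1,\dots,R_i=r_i)$. The \emph{residue} of a weight $v$ is $\lfloor Pv/w\rfloor$ modulo $P$.

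A \emph{walker} consists of a chain, called its \emph{base}, and further links attached successively to one end, at levels $1,\dots,D+1$. The $r_+$ new units of such a link are used as heads in the order $r_+,r_+-1,\dots$, so that head $r$ is reached when $r$ of them remain. A link of level $i$ has \emph{address} $x=(r_1,\dots,r_{i-1})$ if level $j+1$ is attached at head $r_j$ of level $j$. We \emph{explore} it by doing the following for $r=r_+,\dots,r_-$.
\begin{itemize}
\item If $i\le D$: with a probability $a(x,r)$ specified below, try an extension by $r_+$ at head $r$, and explore the new link if one is created. Then query head $r$ if it is still unclassified.
\item If $i=D+1$: \emph{offer} head $r$, and wait until it has been classified. The pair $(x,r)$ is the \emph{position} of this offer.
\end{itemize}
The exploration ends when a head is found defective, which removes the link. If this does not happen, the link is searched after head $r_-$.

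Given the past when a link is created, head $r$ is reached exactly when the earlier heads are good. This has probability $b_0(x,r)\ge1/2$. The probability that head $r$ is reached and that an extension there would succeed is $b(x,r)\ge1/10$. Both numbers depend only on $x$, $r$ and the base. We set
\[
a(x,r)=\frac{\kappa\,\lambda(x,r)}{\lambda(x)\,b(x,r)},
\]
which is at most $1$ by Lemma \ref{l3}(i).

\begin{lem}\label{l4}
For each base there is a law $\nu$ on positions with the following property. Start the walker at a position drawn from $\nu$, and number its offers $0,1,2,\dots$. Then, for every $t$:

\noindent(i) offer $t$ is made with probability at least $1-t/P$;

\noindent(ii) it is made with any given residue with probability at most $C/P$;

\noindent(iii) the move from offer $t$ to the next offer, or to the end of the exploration, takes at most $Cw$ operations in expectation.
\end{lem}

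\begin{proof}
First consider a complete exploration of a new link of level $1$. By induction, a link with a given address $x$ of length $i$ is created with probability $\kappa^i\lambda(x)$. Position $(x,r)$ is thus offered with probability $\kappa^D\lambda(x)b_0(x,r)$, and at most once. The number $Z$ of offers has mean $M\ge c\kappa^D/w\ge P$. The expected number of operations is at most $w^{-1}\sum_{i<D}\kappa^i+\kappa^D\le CwM$. Put
\[
\nu(x,r)=\kappa^D\lambda(x)b_0(x,r)/M .
\]

At an offer, the position determines the constraints and hence the law of the future. Starting from $\nu$ therefore amounts to summing over the offers of a complete exploration and dividing by $M$. In particular, offer $t$ is made with probability $E(Z-t)^+/M\ge1-t/M$. It is made at position $s$ with probability at most $\nu(s)$. The expected cost of the following move is at most $CwM/M$. This proves (i) and (iii).

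The law $\nu$ is at most twice the law of $((R_1,\dots,R_D),r)$, with $r$ independent and uniform on the integers of $[r_-,r_+]$. Under the latter law, the offered weight $y(rw+v_D)$ is within $w/P$ of $y(rw+V)$, by Lemma \ref{l3}(ii). The variable $rw+V$ has a bounded density, and $|y'|\ge cw$. So $y(rw+V)$ has density at most $C/w$, supported in $[4w,8w]$. This proves (ii).
\end{proof}

A walker \emph{retires} when its exploration ends, or when one move would take more than $S^{1/2}$ operations. A \emph{team} consists of $m$ groups of $S$ walkers. A \emph{bank} consists of two teams and one \emph{spare} chain. Distinct chains are independent, and free units are independent of the past. Hence the walks are independent, however they are interleaved and however the offered heads are classified.

\begin{lem}\label{l5}
There is an absolute constant $m$ for which the following holds with $K=8m+30$. Let the walkers start independently from their laws $\nu$. Except with probability $C\exp(-S^{1/4})$, for both teams and all $t\le S^{0.3}$:

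\noindent(i) the heads of the team's offers number $t$, together with free units, answer any $S/5$ successive requests with accuracy $CwS^{-10}$, each head being used at most once;

\noindent(ii) the team's next moves take at most $C(wS+S^{0.9})$ operations in all.
\end{lem}

\begin{proof}
Part (ii) is the Chernoff bound for $mS$ independent variables in $[0,S^{1/2}]$ with means at most $Cw$.

By Lemma \ref{l4}, a walker has retired by time $t$ with probability at most $t/P+CtwS^{-1/2}\le1/4$. Let $\mu_i$ be the measure on $\mathbb Z_P$ that gives mass $1/S$ to the residue of each offer in group $i$. By Hoeffding's inequality we may assume that every Fourier coefficient $\hat\mu_i(\xi)$ is within $S^{-1/3}$ of its mean. Taking $\xi=0$ shows that each group makes at least $0.7S$ offers.

Lemma \ref{l4}(ii) and Parseval's identity give $\sum_\xi|E\hat\mu_i(\xi)|^2\le C$. Hence
\[
\sum_\xi|\hat\mu_i(\xi)|^{30}\le2^{30}(C+PS^{-10})\le C .
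\]
By H\"older's inequality and Parseval's identity, the convolution $\mu$ of the measures of any $15$ groups satisfies $\sum_z\mu(z)^2\le C/P$.

During $S/5$ requests, each using one head per group, every group retains at least $S/2$ unused heads. The part of $\mu$ that comes from unused heads has mass at least $2^{-15}$. By the Cauchy--Schwarz inequality its support has at least $c_1P$ points, where $c_1$ does not depend on $m$. Take $m=15\lceil2/c_1\rceil$. The Cauchy--Davenport inequality, $|A+B|\ge\min(P,|A|+|B|-1)$ in $\mathbb Z_P$, shows that every residue is a sum of residues of unused heads, one from each group.

For a request $x$, choose heads whose residues sum to that of $x$. Modulo $w$, their total weight is within $(m+1)w/P$ of $x$. Add the appropriate number of free units, which is at least $25$. Listing $m-1$ heads, then the free units, and then the last head gives a regular list.
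\end{proof}

\section{One Stage of the Procedure}\label{aD}
\begin{pro}\label{p1}
Let $w\le w_0$, $S\ge1$ and $a+S^2/w\le N$. Suppose that no unit beyond $a$ has been tested, and that one of the following holds:
\begin{itemize}
\item \emph{(cold start)} all units up to $a$ are classified;
\item \emph{(warm start)} a successful stage with parameters $(S',w')$ has just ended at unit $a$, where $1/2\le S'/S\le2$ and $|w'/w-1|\le0.01$.
\end{itemize}
Then there is a sequence of tests, called a \emph{stage} with parameters $(S,w)$, such that:

\noindent(i) It uses only units up to $a+S^2/w$ and labels of weight $w$ or $w'$. Its total excess is at most $CS^{-8}$ after a warm start, and at most $CS^2$ after a cold start.

\noindent(ii) It is \emph{successful} with $Q$-probability at least $1-CS^{-40}$.

\noindent(iii) If it is successful, all units up to $a$ are classified, and the largest index $a'$ tested satisfies $a'\ge a+1/w$. At most $S^{1.1}/w$ units up to $a'$ are unclassified, and there are at most $S^{1.1}$ constraints. We say that the stage ends at $a'$.
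\end{pro}

\begin{proof}
If $S$ is below a suitable absolute constant, the stage does nothing and is unsuccessful. So let $S$ be large, and put $H=\lceil S^{0.05}\rceil$ and $J=2mS+1$.

Free units needed for a link or a request are always the first ones beyond $a$ that are not in use. Free units carry labels of weight $w$, except that those taken by the previous stage's bank receive weight $w'$. The stage is abandoned as unsuccessful as soon as a bound claimed below is about to fail.

The constraints left by a successful stage will form a bank whose chains have between $5H$ and $11H$ links. This bank will be \emph{sound}, meaning that the conditional probability that its walks violate Lemma \ref{l5}(i) or (ii) is at most $S^{-40}$. Steps 1--3 list the operations, and Step 4 provides the supply. The law of the answers does not depend on how the operations are carried out.

\emph{Step 1: building a new bank.} Try repeatedly to extend the old spare chain by $r_+$. Whenever its end link has lost $20$ heads in this stage, search that link. After a cold start the chain is initially empty, and an empty chain is extended by querying $r_+$ free units.

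In $t$ trials the searches remove at most $t/10$ links. Except with probability $Ce^{-cH}$, the first $t$ trials contain at least $0.15t-H$ successes, for every $t$. The net gain is then at least $t/20-H$. So an old spare chain always keeps at least two links, and the gain reaches $11HJ$ within $CHJ$ operations.

Now search the link in place $10H$ from the growing end, and do so $J$ times. This cuts off $J$ chains, each with $10H-2$ or $10H-1$ links, made entirely of units beyond $a$. The remainder has at least $4H$ links and is counted among the old chains.

One new chain is the spare. Each of the others is made into a walker as follows. A position $s=((r_1,\dots,r_D),r)$ is reached by successive extensions by $r_1,\dots,r_D,r$. They all succeed with some probability $\psi(s)\ge7^{-D-1}\ge cS^{-0.01}$. Draw $s$ with probability proportional to $\nu(s)/\psi(s)$, where $\nu$ belongs to the current base, and try these extensions. Given success, the position has law $\nu$. After a failure, search the added links from the top down, search the end link of the base, and start again. A failure costs the base at most three links. Except with probability $C\exp(-S^{0.03})$, at most $H$ attempts suffice for every walker.

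\emph{Step 2: removing the old chains.} To join two chains, query $r_+$ free units together with a head of each. If the answer is negative, search both end links and try again. Except with probability $0.8^H$, at most $H$ trials are needed, and each chain loses at most $2H$ links. Two chains with at least $4H$ links thus give another such chain.

Join all the old chains into one, and join this to the new spare chain. Then search end links from the old side until only links of the new spare chain remain. At least $5H$ of them do. Apart from the levels of the walkers, a link loses only $O(1)$ private units during the at most two stages of its life. So the standing assumption on chains holds throughout.

\emph{Step 3: classification.} The unclassified units up to $a$ are now free, and their total weight is at most $CS^{1.1}$. Classify them by passes. By \eqref{eq:pass} and the bounds above, Steps 1--3 take at most $CS^{1.1}$ operations, except with probability $CS^{-40}$.

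\emph{Step 4: the supply.} After a cold start, Step 1 is done by direct tests and plain search, with excess at most $2$ per operation. All other operations are done by Lemma \ref{l2}, with a supply that depends on the size of $S$.

Suppose that $S\le w^{-1/50}$. We answer a request with free units only, treating the last four as a single unit of weight $4w$. The accuracy is $w$. The stage is abandoned if such a quadruple is found positive, which has probability at most $4w$ per request. Note that $\ell w\le CS^{-45}$ in this case.

Suppose that $S>w^{-1/50}$, so that $\ell\le50\log S$. The old bank supplies Step 1, and the new bank supplies Steps 2 and 3. We describe the new bank; the old one works in the same way with $(S',w')$. It works in rounds, with its teams on duty alternately. The team on duty answers all requests of the round. In a round we classify by passes the heads offered by the other team, move that team to its next offers, and perform the next $\lceil S^{0.9}\rceil$ operations of Steps 1--3.

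A bank works for at most $CS^{0.2}\le S^{0.3}$ rounds during its life. We may therefore assume the conclusions of Lemma \ref{l5}, using soundness for the old bank. The offered heads of a team have total weight at most $8mwS$. By \eqref{eq:pass} with $t=S^{0.9}$, we may assume that each round has at most $n_*=C(wS+S^{0.9})$ operations. By Lemma \ref{l2} and Burkholder's inequality, they make at most $C\ell n_*$ requests, except with probability $Cn_*^{-k/2}$. For small $w_0$ and large $S$,
\[
C\ell n_*\le C\ell wS+CS^{0.9}\log S\le S/5 .
\]
So the team on duty can answer all of them.

\emph{Step 5: conclusion.} There are at most $CS^{1.3}$ operations in all. By Lemma \ref{l2}, each has $Y\le S^{0.01}$, except with total probability $CS^{-40}$. So there are at most $\ell S^{1.5}$ balanced tests and requests, and at most $S^2/w$ units are drawn. Each balanced test has excess $O(\varepsilon)$. In both cases of Step 4 we have $\ell\varepsilon\le CS^{-10}$, and (i) follows.

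By Lemma \ref{l5} and Markov's inequality, the new bank is sound at the end of the stage, except with probability $CS^{40}\exp(-S^{1/4})$. Adding the exceptional probabilities gives (ii).

At any time there are at most $CS^{1.05}$ links, and at most $CS^{1.05}/w$ units beyond $a$ are in use. When unit $a'$ was first taken, every unclassified unit between $a$ and $a'$ was in use. Finally, the new bank lies beyond $a$ and has more than $1/w$ units. This proves (iii).
\end{proof}

\section{Proofs of Results \ref{r1} and \ref{r2}}\label{aE}
Put $U_0=w_0/2$. Both procedures use the following schedule. Before stage $j$ we have a position $a_{j-1}$, a label of weight $w_j\le\ln2$, and a number $d_j\ge1$. Put $x_j=(N-a_{j-1})w_j$. If $x_j<1$, finish by plain search and set $a_j=N$. Otherwise run a stage with parameters
\[
S_j=\big\lfloor\min(d_j,x_j)^{1/5}\big\rfloor\quad\text{and}\quad w_j .
\]
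The stage is unsuccessful at once if the hypotheses of Proposition \ref{p1} fail. After a success, put $a_j=a'$. Otherwise put $a_j=a_{j-1}+\lfloor S_j^2/w_j\rfloor$, and classify all units up to $a_j$ by plain search, so that the next start is cold. Thus
\begin{equation}\label{eq:inc}
1/(2w_j)\le a_j-a_{j-1}\le\min(d_j,x_j)^{2/5}/w_j ,
\end{equation}
except that the lower bound may fail for the final plain search.

Suppose that $|w_{j-1}/w_j-1|\le0.01$. Then \eqref{eq:inc} gives $x_j/3\le x_{j-1}\le3\max(x_j,1)$. If also $1/3\le d_{j-1}/d_j\le3$ and $x_j\ge1$, then $1/2\le S_{j-1}/S_j\le2$, as a warm start requires.

Call a stage \emph{accurate} if the hypotheses of Proposition \ref{p1} hold and its labels are within $10p/S^2$ of $p$. This property is determined by the past.

\begin{lem}\label{l6}
Under the true law and given the past, an accurate stage is unsuccessful with probability at most $CS^{-40}$. The plain search that may follow it has expected excess at most $CS^{-38}$.
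\end{lem}

\begin{proof}
Let $B$ be the set of units up to $a+S^2/w$ that are unclassified at the start, and let $\Delta$ be its number of defectives. Then $|B|\le CS^2/p$, and Lemma \ref{l1}(c) gives $E_p(e^\Delta\mid\text{past})\le e^{CS^2}$.

Imagine that all of $B$ is revealed after the stage. Let $\rho_0$ and $\rho_1$ be the likelihood ratios, on $B$, of the unconditioned product laws with the initial and the final labels to the product law with $p$. As in the proof of Lemma \ref{l1}(a), the ratio of the true probability of the observations to their $Q$-probability is $E_p(\rho_0\mid\text{past})/\rho_1$. Both $|\ln\rho_0|$ and $|\ln\rho_1|$ are at most $C(1+\Delta/S^2)$. Hence the ratio is bounded on $\{\Delta\le C''S^2\}$. For a large constant $C''$, the expectation of $1+\Delta$ over the complement is at most $Ce^{-S^2}$. Now apply Proposition \ref{p1}(ii) and Lemma \ref{l1}(b).
\end{proof}

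\begin{proof}[Proof of Result \ref{r1}]
Use the label $p$ throughout, with $a_0=0$ and $d_j=1+pa_{j-1}$. Every stage is accurate, and $S_1=1$. Charge each later cold start to the unsuccessful stage before it. By Proposition \ref{p1} and Lemma \ref{l6}, stage $j$ is charged at most $CS_j^{-8}$ in conditional expectation. By \eqref{eq:inc}, $pa_j$ increases by at least $c$ at each stage. Hence
\begin{equation}\label{eq:sum}
\sum_jS_j^{-8}\le C\sum_j\Big\{(1+pa_{j-1})^{-8/5}+\big(1+p(N-a_{j-1})\big)^{-8/5}\Big\}\le C .
\end{equation}
The final plain search involves only the last $C/p$ units, so its expected excess is bounded. Lemma \ref{l1}(a) completes the proof.
\end{proof}

\begin{proof}[Proof of Result \ref{r2}]
It remains to prove \eqref{eq:up}. Extend $X_1,\dots,X_N$ to an infinite sequence. Let $D_n=X_1+\dots+X_n$, and let $t_1$ be the index of the first defective.

\emph{The first defective.} Test the first $\min(N,\lceil4^i/U\rceil)$ units for $i=0,1,\dots$, until the result is positive or all units are known to be good. Then find $t_1$ by bisection. This classifies the first $t=\min(t_1,N)$ units and leaves the others free, so we regard those as untested. The number of tests is at most
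\[
\tfrac12\log(1+tU)+1_{\{t_1\le N\}}\log(t_1+1/U)+C .
\]
We have $E_pt=\Pr(t_1\le N)/p\le\min(N,1/p)$. Also $h(p)\ge p\log(1/p)$, $p\le U$ and $E_p\log(1+pt_1)\le1$. So the expected number of these tests is at most
\begin{equation}\label{eq:first}
h(p)E_pt+\tfrac12\log\{1+U\min(N,1/p)\}+C .
\end{equation}

\emph{The remaining units.} If $t_1<N$, put $a_j=t_1$ for $j\le0$, and let $\hat p(n)=\min(D_n/n,1/2)$. Before stage $j$, all units up to $n=a_{j-2}$ are classified. We use the label $\hat p(n)$ and $d_j=D_n$. Then \eqref{eq:inc} gives
\begin{equation}\label{eq:inc2}
a_{j-2}/(3d_j)\le a_j-a_{j-1}\le2a_{j-2}\,d_j^{-3/5},
\end{equation}
with the same exception. In particular $a_j\le3a_{j-1}$. A unit $i\in(a_{j-1},a_j]$ is classified in stage $j$ or $j+1$. Its final label is $\hat p(n)$ for some $n$ with $a_{j-3}\le n\le a_{j-1}$.

Fix a large constant $\Lambda_0$. Let $\Lambda$ be the least integer not below $\Lambda_0$ such that
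\[
|D_n-np|\le(np)^{3/5}\qquad\text{for all }n\ge\Lambda/p .
\]
Bernstein's maximal inequality, applied on dyadic ranges, shows that every moment of $\Lambda$ is bounded uniformly in $p$. We have $t_1<\Lambda/p$ and $\Pr(pt_1\le u)\le u$. So the moments of $\Gamma=\ln(81\Lambda)+\ln^+\{1/(pt_1)\}$ are also bounded. Call stage $j$, and the units in $(a_{j-1},a_j]$, \emph{late} if $a_{j-4}\ge\Lambda/p$, and \emph{early} otherwise. The final plain search is included in this classification.

\emph{Early stages.} These involve only units up to $81\Lambda/p$, among which there are at most $C\Lambda$ defectives. By \eqref{eq:inc2} there are at most $C\Lambda\Gamma$ early stages. Each has excess at most $C\Lambda$, including its plain search. A cold start of the first late stage also costs at most $C\Lambda$.

The final label $p_i$ of an early unit satisfies $1/(2i)\le p_i\le\min(C\Lambda/i,1/2)$. Hence
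\[
\KL(p,p_i)\le C\{p_i+p\ln^+(p/p_i)\}\le C\Lambda/i+Cp\Gamma .
\]
The sum over $t_1<i\le81\Lambda/p$ is at most $C\Lambda\Gamma$. All these contributions have bounded expectation.

\emph{Excess of the late stages.} The labels of a late stage have relative error at most $(pa_{j-3})^{-2/5}$. Also $S_j^2\le d_j^{2/5}$ and $d_j\le4pa_{j-3}$. For large $\Lambda_0$, consecutive values of $w_j$ and $d_j$ have ratios close to $1$, and $w_j\le w_0$. So every late stage is accurate.

Charging cold starts as before, Lemma \ref{l6} bounds the expected excess of the late stages by $C+CE_p\sum_jS_j^{-8}$, where the sum is over accurate stages. Its early terms total at most $C\Lambda\Gamma$, and its late terms satisfy \eqref{eq:sum}. A late final plain search again involves only the last $C/p$ units. Thus $E_p\Xi\le C$.

\emph{Labels of the late units.} A late unit $i$ has $ip\ge1$. By \eqref{eq:inc2}, its final label is $p_i=D_n/n$ with $i/27\le n\le i$ and $i-n\le C(ip)^{2/5}/p$. Let $\Delta_i$ be the maximum of $|D_i-D_n-(i-n)p|$ over this deterministic range of $n$. Doob's inequality gives $E_p\Delta_i^2\le C(ip)^{2/5}$. By Taylor's formula,
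\[
\KL(p,p_i)\le\{1+C(ip)^{-2/5}\}\,\frac{\log e}{2pq}\cdot\frac{(|D_i-ip|+\Delta_i)^2}{i^2}.
\]
The expectation of the right side is at most $\{1+C(ip)^{-3/10}\}(\log e)/(2i)$. Its sum over $1/p\le i\le N$ is at most $\frac12\log(1+Np)+C$.

By Lemma \ref{l1}(a), applied given $t_1$, the remaining units take at most
\[
h(p)E_p(N-t)+\tfrac12\log(1+Np)+C
\]
tests on average. Add \eqref{eq:first}, and note that $\{1+U\min(N,1/p)\}(1+Np)\le4(1+NU)$ for $p\le U$. This proves \eqref{eq:up}.
\end{proof}

\section{Proof of Result \ref{r4}}\label{aF}
Put $\delta=1/(30\sqrt N)$, $p_\pm=p_*\pm\delta$, $q_\pm=1-p_\pm$ and $q_*=1-p_*$. Let $N$ be large enough that $p_+\le U$. Consider a procedure whose loss is at most $R$ at both $p_-$ and $p_+$, and write $E_\pm$ for the two expectations. We may assume that its tests contain only unclassified units. Let $G\le N$ be the number of good units that are never tested individually. We use Ungar's theorem, $E^*(n,p_*)=n$ for all $n$, together with the familiar device of adding dummy units.

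\emph{Below the cut-off.} Fill each of $N$ places independently with a good dummy, with probability $s=\delta/p_*$, or else with a real unit of prevalence $p_*$. The resulting prevalence is $p_-$. Run the procedure, omitting individual tests of dummies. It classifies the real units, so on average at least $(1-s)N$ tests remain. Given the run, each good unit is a dummy with probability $s/q_-$. Hence
\[
E_-T\ge(1-s)N+\frac s{q_-}(Nq_--E_-G)=N-\frac{\delta}{p_*q_-}E_-G .
\]
A pair can be classified by testing it, then its first unit if the pair is positive, and then its second unit if the first is defective. At $p_-$ this takes $3-q_--q_-^2\le2-2\delta$ tests on average. So $E^*(N,p_-)\le N-\delta(N-1)$. Since $p_*q_-\ge0.23$,
\begin{equation}\label{eq:Gm}
E_-G\ge0.23\,(N-1-R/\delta).
\end{equation}

\emph{Above the cut-off.} Now use defective dummies with probability $s=\delta/q_*$, which gives prevalence $p_+$. Omit all tests that contain a dummy. Given the run, each defective is a dummy with probability $s/p_+$. Every defective is the only defective in some test, since otherwise its status could be changed without changing any result. If $M$ is the number of tests with at least two defectives, it follows that
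\[
E_+T\ge(1-s)N+\frac s{p_+}(Np_++E_+M)=N+\frac{\delta}{q_*p_+}E_+M .
\]
Given the past, the unclassified units have a product law conditioned on an increasing event. Increasing events are positively correlated under a product law \citep{H60}. So a test of $j\ge2$ units contains at least two defectives with probability at least $p_+^2$, and it clears at most $jq_+^j\le1$ units in expectation. Thus $E_+M\ge p_+^2E_+G$, and
\begin{equation}\label{eq:Gp}
E_+G\le2R/\delta .
\end{equation}

By Pinsker's inequality, the two laws of $X$ are within $3\delta\sqrt N=0.1$ in total variation. So $E_-G-E_+G\le0.1N$. With \eqref{eq:Gm} and \eqref{eq:Gp}, this gives $R/\delta\ge N/20$ for large $N$. \qed

\end{document}
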